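# Reversing a Reward Function by Unhackable Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Two reward functions are **unhackable** if no pair of policies is ranked in strictly opposite ways by them. This relation is not transitive, so we ask how many non-trivial unhackable steps it takes to turn a reward function into its negative. For a robot that cleans $n$ rooms, the answer for a random reward is $\Theta(n^2)$, although there are $2^n$ policies. Polynomially many steps suffice whenever visit counts are small integers. Generic environments lie at the other extreme. With $n$ states and a fixed number $k$ of actions, for almost every transition function, almost every ordering of the deterministic policies takes $k^{2n-o(n)}$ steps to reverse. This is nearly one step per pair of policies, which is the most that any environment can require. The key fact is that, in a generic environment, all ties between policies come from a linear number of product sets.

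## 1 Introduction

Objectives are often passed along. A reward model is distilled into a smaller one, a specification is revised, or one system helps to write the reward for its successor. It is natural to check each new objective against the one it replaces. What do such checks guarantee about the last objective in the sequence?

We study this question for a very demanding check, the **unhackability** of Skalse et al. (2022). On the set of all stochastic policies, they show that it forces non-trivial rewards to be equivalent, so the objective cannot change at all. On finite policy sets it leaves some room, since one reward may create a tie which the next resolves the other way. We ask how quickly these changes can accumulate.

In terms of the unhackability diagram of Skalse et al., we are asking for graph distances. We delete the trivial reward, which is adjacent to everything. With $N$ policies, about $N^2/2$ steps suffice to reach any ordering. We show that a number of steps polynomial in the size of the environment suffices when visit counts are small integers (Section 5.1). For almost every transition function, however, $N^{2-o(1)}$ steps are necessary (Sections 5.2 and 5.3).

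## 2 Example: Cleaning Robot

The cleaning robot of Skalse et al. chooses a set of rooms $\pi\in\{0,1\}^n$ and receives $J(\pi)=\pi\cdot r$. We allow room rewards of either sign. With three rooms, consider the sequence

$$[1,1,1],\ [1,1,0],\ [1,1,-1],\ [1,0,-1],\ [1,-1,-1],\ [0,-1,-1],\ [-1,-1,-1].$$

Differences in value are integers, and each step changes them by at most one. Every reward is therefore unhackable with respect to its predecessor. Yet the last reward reverses every preference of the first.

Now view the robot as an MDP. States are rooms, the actions are "clean" and "skip", and both the first room and each next room are uniformly random. This gives the same policy orderings. If we perturb the transition probabilities at random, by an arbitrarily small amount, then *every* non-trivial reward takes exponentially many steps in $n$ to reverse.

## 3 Related Work

Skalse et al. (2022) observe that unhackability is not transitive, and construct unhackable pairs by following a path from $R$ towards $-R$ until the ordering first changes. Our Proposition 1 iterates their construction. Bhamidipaty et al. (2026) note that it needs non-collinear visit counts, and extend the theory to imperfect transition models. Both papers concern a single pair of objectives. Moser et al. (2026) study repeated updates to an *agent* which improve a bounded score while lowering the true one. We know of no earlier study of distances in the unhackability diagram.

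Orderings of a point set by linear functions are the *sweeps* of Padrol and Philippe (2021). For the cleaning robot with positive rewards, the strict ones are the coherent Boolean term orders of Maclagan (1998). Her flips cross one hyperplane at a time, whereas an unhackable step can create or resolve exponentially many ties at once. This is what makes short chains possible and lower bounds difficult.

Our proofs borrow several ideas. Theorem 1 uses bit scaling (Edmonds and Karp, 1972), and Theorem 2 uses Fourier analysis of signed sums, as in work on number partitioning (Borgs et al., 2001). Theorem 3 extends Whiteley's (1989) count of incidences between points and hyperplanes with generic normals, by adding a family of parallel hyperplanes. Theorem 4 uses random sampling (Clarkson and Shor, 1989) and the zone arguments of Edelsbrunner et al. (1993) and Aronov et al. (1993). Those arguments treat the dimension as a constant, so we rederive the bound we need with explicit dependence on it.

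## 4 Preliminaries

### 4.1 Reinforcement Learning

An environment $(S,A,T,I,\gamma)$ has $n\ge2$ states, $k\ge2$ actions, a transition function $T$, an initial distribution $I$, and a discount $\gamma\in(0,1)$. A reward function is a vector $R\in\mathbb R^{S\times A}$. A policy $\pi$ has discounted visit counts $\mathcal F(\pi)$, state-value function $V^\pi$, and value $J(\pi)=R\cdot\mathcal F(\pi)=I\cdot V^\pi$. Unless stated otherwise, the policy set $\Pi$ consists of all deterministic stationary policies. We write

$$N=|\Pi|,\qquad m=\binom N2,\qquad d=n(k-1).$$

A reward is **trivial** if $J$ is constant on $\Pi$. Let $W$ be the space of rewards modulo trivial ones. Its dimension is the affine dimension of $\mathcal F(\Pi)$. The rewards that **tie** two policies with different visit counts form a hyperplane in $W$. These hyperplanes divide $W$ into open **cells**. When all visit counts are distinct, the cells correspond to the representable strict orderings of $\Pi$.

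### 4.2 Definitions and Basic Properties of Chains

Two rewards **disagree** on a pair of policies if they rank it in strictly opposite ways. They are **unhackable** if they disagree on no pair.

**Definition 1.** A **chain** of length $\tau$ is a sequence $R_0,\dots,R_\tau$ of non-trivial rewards in which consecutive rewards are unhackable. We write $\operatorname{dist}(R,R')$ for the least length of a chain from $R$ to $R'$, and $\operatorname{rev}(R)=\operatorname{dist}(R,-R)$. The **diameter** is the largest value of $\operatorname{dist}$.

**Proposition 1.** *Let $\Pi$ be any finite policy set.*

*(a) If the ends of a chain disagree on a pair, then some intermediate reward ties that pair.*

*(b) If $\dim W\ge2$, then the diameter is at most $m+1$.*

*Proof.* Part (a) holds because no single step reverses a strict preference. For (b), choose linearly independent points in cells whose closures contain $R$ and $R'$. The segment between them avoids $0$ and meets the hyperplanes in at most $m$ points. List these in order between $R$ and $R'$. Consecutive entries lie in the closure of a common cell, so they are unhackable. ∎

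## 5 Results

We first describe environments with short chains, and then show that they are exceptional. Full proofs are in Appendix B.

### 5.1 Integer Visit Counts Allow Fast Drift

**Theorem 1.** *Let $\Pi$ be a finite policy set with $\dim W=D\ge2$. Suppose that, after rescaling each coordinate by a positive constant, all visit counts lie in $\{0,1,\dots,K\}$. Then the diameter is $O(K^2D^2\log(KD))$.*

The proof erases the binary digits of a reward, starting with the least significant. Each round doubles the size of the next permitted change.

The theorem applies with $K=1$ to the cleaning robot. It also applies with $K=1$ to every deterministic fixed-horizon environment that has a fixed start state and records the time in its state. In these environments any objective can become any other in $O((nk)^2\log(nk))$ steps.

For a typical reward of the robot, erasing digits is optimal up to a constant factor.

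**Theorem 2.** *Let the room rewards $R$ of the cleaning robot be uniform on $[1,2]^n$. With probability $1-e^{-\Omega(n)}$, we have $\operatorname{rev}(R)=\Theta(n^2)$. Moreover, $\Omega(n^2)$ steps are needed before any room receives a non-positive reward.*

### 5.2 Ties in Generic Environments

By Proposition 1(a), fast drift requires many ties. One source of ties is always available, since a reward can make several actions equally good in several states.

**Definition 2.** A **block** of $R$ is a maximal set of deterministic policies with the same state-value function. By the Bellman equations, a block is a product $\prod_sA_s$ with $A_s\subseteq A$. Its **dimension** is $\sum_s(|A_s|-1)$.

Generically, there are very few other coincidences.

**Theorem 3.** *Fix $S,A,I,\gamma$. There is an open set of transition functions, of full measure and with all entries positive, on which the following holds. If a non-trivial reward has $u$ blocks, of dimensions $j_1,\dots,j_u$, and $J$ takes $\ell$ distinct values on $\Pi$, then*

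$$\sum_{i=1}^u j_i+(u-\ell)\le d-1.$$

We call these transition functions **generic**. Intuitively, a reward has $d-1$ degrees of freedom up to shaping and scaling. Each dimension of a block uses one, and so does each tie between blocks. In the unperturbed robot, by contrast, giving two rooms equal reward ties exponentially many pairs of blocks.

**Corollary 1.** *If $k=2$ and $T$ is generic, then every non-trivial reward has $\operatorname{rev}(R)>2^{n/2-1}$.*

With three actions $a,b,c$, no such bound holds for every reward. Let $\mathbf 1_{sa}$ reward taking action $a$ in a reachable state $s$. Then $\mathbf 1_{sa},\,-\mathbf 1_{sb},\,\mathbf 1_{sc},\,-\mathbf 1_{sa}$ is a chain in any environment, because a deterministic policy takes only one action in $s$.

### 5.3 Generic Environments Force Slow Drift

Rewards with large blocks can thus act as shortcuts. Our main result shows that almost all orderings are too far from these rewards to benefit.

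**Theorem 4.** *For each $k\ge2$ there are $c,C>0$ such that the following holds for all sufficiently large $n$, all $I$ and $\gamma$, and all generic $T$. Let $Q=\exp(C\sqrt{n\log n})$. For all but a fraction $e^{-cn}$ of the representable strict orderings, if $R$ represents the ordering, then the ends of any chain of length $\tau$ from $R$ disagree on at most $Q\tau$ pairs. In particular,*

$$\frac1Q\binom{k^n}{2}\ \le\ \operatorname{rev}(R)\ \le\ \binom{k^n}{2}+1,$$

*and the diameter is $k^{2n-o(n)}$.*

The proof picks $d-1$ random pairs of policies and considers the reward that ties them. Rewards with large blocks lie in a few subspaces of high codimension, and we show that the chosen reward disagrees with all of them on many pairs. Almost every cell has such a chosen reward on its boundary.

Theorems 1, 2 and 4 together quantify the example in Section 2.

**Corollary 2.** *The cleaning robot has diameter between $\Omega(n^2)$ and $O(n^2\log n)$. Almost every perturbation of its transition function, however small, has diameter $4^{n-o(n)}$.*

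## 6 Discussion

### 6.1 Limitations

Our lower bounds concern exact unhackability. They do not apply to checks that tolerate small errors or compare only a sample of policies. Theorem 4 is asymptotic, holds for fixed $k$, and weights all representable orderings equally. It bounds the number of misranked pairs, rather than regret. We leave open whether $Q$ can be made polynomial, and whether the logarithm in Corollary 2 is needed.

### 6.2 Implications

Checking each objective against its predecessor is much weaker than checking it against the original. In deterministic episodic environments, even an exact comparison of all pairs of deterministic policies permits a complete reversal after polynomially many updates.

In generic environments the same check does prevent drift, but it also prevents correction. A typical reward that misranks a constant fraction of the pairs cannot be repaired in fewer than $N^{2-o(1)}$ unhackable revisions. Since the two regimes occur arbitrarily close together, an approximate model of the dynamics cannot in general tell us which one applies.

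## 7 Conclusion

We have measured how far unhackability is from being transitive. A typical reward of the cleaning robot is reversed in $\Theta(n^2)$ steps, while a typical ordering in a generic environment needs nearly one step per pair of policies. The difference comes from how many ties a single reward function can create.

## A Overview

Section B.1 proves Theorems 1 and 2. Section B.2 proves Theorem 3 and Corollary 1. Section B.3 gives a geometric lemma, which Section B.4 uses to prove Theorem 4. In the proofs of Theorems 2 and 4, $n$ is sufficiently large.

## B Proofs

### B.1 Integer Visit Counts Allow Fast Drift

**Proof of Theorem 1.** Choose $D$ rescaled coordinates that parametrise the affine hull of $\mathcal F(\Pi)$. This identifies $W$ with $\mathbb R^D$. The hyperplanes have normals $z\in\{-K,\dots,K\}^D$, and these span $\mathbb R^D$.

A *move* replaces a non-zero integer vector $R$ by a non-zero vector $R\pm\mathbf e_i$. The segment between them avoids $0$. Each function $\theta\mapsto z\cdot(R\pm\theta\mathbf e_i)$ can change sign only at a fraction with denominator at most $K$. These fractions cut $[0,1]$ into at most $K^2$ pieces, so a move is realised by a chain of length at most $K^2$.

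Let $R$ be a non-zero integer vector with $\|R\|_\infty\le M$. While $\|R\|_\infty\ge2$, move each odd coordinate one unit towards zero, and then halve the vector. Halving does not change the ordering. After at most $\log_2M$ rounds we have a non-zero vector in $\{0,\pm1\}^D$. At most $D-1$ moves take it to some $\pm\mathbf e_i$. Since $D\ge2$, at most four more take it to $\mathbf e_1$. Hence

$$\operatorname{dist}(R,\mathbf e_1)\le K^2(D\log_2M+D+3).\tag{1}$$

An arbitrary non-trivial reward lies in a closed cell, which is a pointed cone, and it is unhackable with respect to any extreme ray of that cone. By Cramer's rule, such a ray contains a non-zero integer vector with entries bounded by $M=(KD)^D$. Applying (1) from both ends completes the proof. ∎

For Theorem 2, we need signed sums to be dense for all rewards near $R$. Put $b=\lfloor n/20\rfloor$.

**Lemma 1.** *There are absolute constants $c,\eta\in(0,1)$ such that a uniform $R\in[1,2]^n$ has the following property with probability $1-e^{-\Omega(n)}$. Whenever*

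$$e^{-cn}\le g\le n^{-2},\qquad \|r-R\|_1\le\eta ng,\qquad |y|\le4,$$

*and $B$ is a set of $b$ rooms, some signed sum $\sum_{i\in B}\pm r_i$ lies in $(y-g,y+g)$.*

*Proof.* Let $\theta>0$ be a small constant. For fixed $\xi\ge1/4$, the probability that $\xi R_i$ is within $3\theta$ of $\pi\mathbb Z$ is $O(\theta)$, uniformly in $\xi$. The probability that this holds for more than $b/4$ rooms is at most $2^nO(\theta)^{b/4}\le e^{-2n}$, if $\theta$ is small enough. Take a union bound over a grid of spacing $\theta/2$. With probability $1-e^{-\Omega(n)}$, for every $\xi\in[1/4,4e^n]$, at most $b/4$ rooms have $\xi R_i$ within $2\theta$ of $\pi\mathbb Z$.

Set $\eta=\theta/400$, and choose $c\in(0,1)$ with $(\cos\theta)^{b/2}\le e^{-2cn}$. If $0\le\xi\le4/g$, then at most $4\eta n/\theta\le b/4$ rooms have $\xi|r_i-R_i|>\theta$. Therefore

$$\Big|\prod_{i\in B}\cos(\xi r_i)\Big|\le e^{-2cn}\qquad\text{for }1/4\le|\xi|\le4/g.\tag{2}$$

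Fix a smooth, real, even function $f$ supported in $[-2,2]$ with $\int f'^2<\int f^2$. A smooth approximation to $\cos(\pi t/4)$ on this interval will do. Let $\psi(x)=(1-x^2)\hat f(x)^2$. Then $\psi\le0$ outside $(-1,1)$, $\hat\psi$ is supported in $[-4,4]$, and $\hat\psi(0)>0$ by Plancherel's theorem. For a uniformly random signed sum $X$,

$$\mathbb E\,\psi\Big(\frac{X-y}{g}\Big)=\frac g{2\pi}\int\hat\psi(g\xi)\cos(\xi y)\prod_{i\in B}\cos(\xi r_i)\,d\xi.$$

All $r_i$ lie in $[0.9,2.1]$. So the integrand is positive for $|\xi|\le1/4$, and exceeds a positive constant for $|\xi|\le n^{-1/2}$. This range contributes $\Omega(n^{-1/2})$ to the integral. By (2), the rest contributes $O(e^{-2cn}/g)=O(e^{-cn})$. The expectation is thus positive, so $|X-y|<g$ for some choice of signs. ∎

**Proof of Theorem 2.** With probability at least $1-2(3/4)^n$, every non-zero $z\in\{0,\pm1\}^n$ has $|R\cdot z|>4^{-n}$. Rounding $n4^nR$ to the nearest integer vector then preserves its ordering. Applying (1) to this vector and its negative gives $\operatorname{rev}(R)=O(n^2)$.

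For the lower bound, let $R,r,g$ be as in Lemma 1, and let $r'\ne0$ be unhackable with respect to $r$. We claim that some positive multiple of $r'$ is within $6g$ of $r$ in $\ell_1$.

Sort the rooms by increasing $r'_i/r_i$, and write $r(P)=\sum_{i\in P}r_i$. Split the list into consecutive parts $P^-,B,P^+$ with $|B|=b$ and $|r(P^-)-r(P^+)|\le2.1$. This is possible because sliding $B$ by one place changes the difference by at most $4.2$. Both $r(P^-)$ and $r(P^+)$ are then at least $0.4n\ge2r(B)$.

Let $\alpha$ be the ratio $r'_i/r_i$ of some room in $B$, and let $w=r'-\alpha r$. Then $w\le0$ on $P^-$ and $w\ge0$ on $P^+$. For $i\in B$,

$$\frac{w(P^-)}{r(P^-)}\le\frac{w_i}{r_i}\le\frac{w(P^+)}{r(P^+)},\qquad\text{so}\qquad\sum_{i\in B}|w_i|\le\frac12\sum_{i\notin B}|w_i|.$$

Define $z\in\{\pm1\}^n$ to be $+1$ on $P^-$ and $-1$ on $P^+$, and use Lemma 1 to choose its signs on $B$ so that $0<r\cdot z<2g$. Since $z$ is a difference of two policies, unhackability gives

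$$0\le r'\cdot z=\alpha\,r\cdot z+w\cdot z\le\alpha\,r\cdot z-\tfrac13\|w\|_1.$$

As $r'\neq0$, this forces $\alpha>0$ and $\|r'/\alpha-r\|_1\le6g$, proving the claim.

Now put $g_t=e^{-cn}(1+6/(\eta n))^t$. By induction, as long as $g_t\le n^{-2}$, the $t$-th reward of any chain from $R$ has a positive multiple within $\eta ng_t$ of $R$. This covers all $t\le\eta n(cn-2\log n)/6$, and all these rewards have positive entries. ∎

### B.2 Ties in Generic Environments

**Proof of Theorem 3.** Let $\beta_{sa}=\mathbf e_s-\gamma T(\cdot\mid s,a)\in\mathbb R^S$. Then $V^\pi$ is the unique solution of the equations $\beta_{s\pi(s)}\cdot V=R(s,\pi(s))$.

**Step 1: the generic set.** A *pattern* consists of sets $E_1,\dots,E_u\subseteq S\times A$, with $u\le N$, and a surjection $\lambda:[u]\to[\ell]$. It defines a linear system $M(T)y=0$ in the unknowns $y=(R,V_1,\dots,V_u,c_1,\dots,c_\ell)$:

$$\beta_{sa}\cdot V_i=R(s,a)\quad\text{for }(s,a)\in E_i,\qquad\qquad I\cdot V_i=c_{\lambda(i)}.$$

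Call $T$ generic if its entries are positive and, for each of the finitely many patterns, $M(T)$ has the largest rank attained by any transition function. This set is open. Its complement lies in the zero set of a non-zero polynomial on $\Delta(S)^{S\times A}$.

Fix a generic $T$ and a non-trivial $R$. Let $V_1,\dots,V_u$ be the distinct state-value functions and $c_1,\dots,c_\ell$ the distinct values of $J$. Let $E_i=\{(s,a):\beta_{sa}\cdot V_i=R(s,a)\}$, so that $|E_i|=n+j_i$. This gives a pattern and a solution $y$. We will show that the rows of $M(T)$ are independent.

**Step 2: a property of dependencies.** A dependency among the rows has coefficients $\omega_{sa,i}$, taken to be zero for $(s,a)\notin E_i$, and $\mu_i$. They satisfy

$$\text{(a) }\sum_i\omega_{sa,i}=0,\qquad\text{(b) }\sum_{s,a}\omega_{sa,i}\beta_{sa}+\mu_iI=0,\qquad\text{(c) }\sum_{i:\lambda(i)=l}\mu_i=0,$$

for all $(s,a)$, all $i$ and all $l$, respectively.

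Vary $T(\cdot\mid s,a)$ in a direction $z$ whose entries sum to zero. The rank of $M$ is locally constant, so $y$ extends to a differentiable family of solutions, with $\dot My+M\dot y=0$. Applying the dependency to this equation gives $z\cdot\sum_i\omega_{sa,i}V_i=0$. Since $z$ was arbitrary, $\sum_i\omega_{sa,i}V_i$ is a constant vector $\alpha\mathbf 1$. Its product with $\beta_{sa}$ is $\alpha(1-\gamma)=R(s,a)\sum_i\omega_{sa,i}=0$. Hence every dependency also satisfies

$$\text{(d) }\sum_i\omega_{sa,i}V_i=0.$$

**Step 3: there are no dependencies.** Given a dependency and an affine function $\phi$, multiply all coefficients with index $i$ by $\phi(V_i)$. This preserves (b), and it preserves (a) because of (d). If $\phi(V)=I\cdot V-c_l$, it also preserves (c). By repeating this operation, any non-zero dependency yields a non-zero dependency supported on a single level $\lambda^{-1}(l)$.

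For coefficients supported on one level, (c) follows from (a) by summing (b) over $i$. We may therefore now use any affine $\phi$. The $V_i$ are distinct, so we obtain a non-zero dependency supported on a single $i$. But then (a) gives $\omega=0$ and (b) gives $\mu=0$, a contradiction.

**Step 4: counting.** The matrix has $nk+nu+\ell$ columns and $nu+\sum_ij_i+u$ independent rows. Its kernel contains the $n$-dimensional space of solutions in which all $V_i$ equal one vector $V$, with $R(s,a)=\beta_{sa}\cdot V$ and $c_l=I\cdot V$. It also contains $y$, which is outside this space because $R$ is non-trivial. Thus $nk+\ell-\sum_ij_i-u\ge n+1$, as claimed. ∎

A block $\prod_sA_s$ of dimension $j$ has size

$$\prod_s|A_s|\le\min\big\{2^j,\ Ne^{-(d-j)/k}\big\},\tag{3}$$

because $|A_s|\le2^{|A_s|-1}$ and $|A_s|/k\le e^{-(k-|A_s|)/k}$.

**Proof of Corollary 1.** There are $2^{n-1}$ pairs of policies that differ in every state. Consider a non-trivial reward. None of its blocks contains such a pair, since that block would be all of $\Pi$.

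For each value of $J$, set aside one block of largest dimension with that value. Each of the remaining $\nu=u-\ell$ blocks has dimension $j$ with $2j+\nu\le n-1$, by Theorem 3. Each of our pairs that is tied has a member in one of these blocks. So at most $\nu2^{(n-1-\nu)/2}<2^{n/2}$ of them are tied.

By Proposition 1(a), a chain from $R$ to $-R$ must tie all $2^{n-1}$ pairs somewhere among $R_0,\dots,R_{\tau-1}$. Hence $\tau>2^{n/2-1}$. ∎

### B.3 Few Lines Are Close to a Subspace

**Lemma 2.** *Let $Y$ be a list of at most $m$ linear hyperplanes in $\mathbb R^D$, where $D\ge2$. Let $L$ be a subspace of dimension $p\ge1$, and let $2/m\le\varepsilon\le1/D$. Say that $D-1$ members of $Y$ are **close** to $L$ if they intersect in a line, and there are non-zero vectors $v$ on this line and $x\in L$ that lie strictly on the same side of all but at most $\varepsilon m$ members of $Y$. The number of close sets is at most*

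$$8\big(48D^3(1+\log m)\big)^D\,m^{D-1}\,\varepsilon^{(D-p)/2}.$$

*Proof.* First consider $r$ linear hyperplanes in general position, where $D\le r\le m$. For $0\le\kappa\le D-1$, let $z_\kappa$ count the pairs consisting of an open cell that meets $L$ and a face of its closure of codimension $\kappa$. Put $\bar z_\kappa=z_\kappa/\binom r\kappa$ and $\Lambda=4D^2(1+\log m)$.

**Step 1: comparing face numbers.** Each closed cell is a cone over a simple $(D-1)$-polytope. Such a polytope has $f_i=\sum_t\binom tih_t$ faces of dimension $i$, where $h_t=h_{D-1-t}\ge0$ (the Dehn–Sommerville relations; Ziegler, 1995, §8.3). For $i<(D-1)/2$, this gives

$$f_i\le2\sum_{t\ge(D-1)/2}\binom tih_t\le2(i+1)f_{i+1}.$$

Consequently,

$$z_\kappa\le2Dz_{\kappa-1}\qquad\text{for }D/2\le\kappa\le D-1.\tag{4}$$

**Step 2: the cells that meet $L$.** We show by induction on $p$ that $\bar z_\kappa\le2^D\Lambda^{p-1}$ whenever $2\kappa\ge D+p-3$. If $p=1$, at most two cells meet $L$, so $\bar z_\kappa\le2$.

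For $p\ge2$, insert the hyperplanes in random order. Track the number of cells that meet $L$ and have a face spanning the intersection of the first $\kappa$ hyperplanes. This number is at most $2^D$ after $D$ insertions, and its final expectation is $\bar z_\kappa$.

Inserting $H$ after $i\ge D$ others increases the number only by splitting counted cells into two counted cells. In such a split, $H$ cuts the face, so the face is not a ray and $\kappa\le D-2$. By convexity, the section of the cell by $H$ meets $L\cap H$, which has dimension $p-1$.

Condition on $H$ and on the set of its predecessors. The first $\kappa$ hyperplanes form a uniform subset of that set. The expected increase is therefore at most the quantity $\bar z'_\kappa$ for $L\cap H$ and the arrangement induced on $H$. Since $2\kappa\ge D-1$, we can apply (4) in dimension $D-1$, followed by the induction hypothesis:

$$\bar z'_\kappa\le\frac{2D\kappa}{i-\kappa+1}\,\bar z'_{\kappa-1}\le\frac{2D^2}{i-\kappa+1}\,2^{D-1}\Lambda^{p-2}.$$

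Summing over $i$ gives $\bar z_\kappa\le2^D+2^{D-2}\Lambda^{p-1}\le2^D\Lambda^{p-1}$.

Now take $\kappa=\lfloor(D+p)/2\rfloor-1$ and apply (4) repeatedly. The total number of extreme rays of cells that meet $L$ is at most

$$(4D\Lambda)^D\,r^{(D+p)/2-1}.\tag{5}$$

**Step 3: sampling.** Fix witnesses $v,x$ for each close set $\sigma$. Call a hyperplane *exceptional* for $\sigma$ if $v$ and $x$ are not strictly on the same side of it. Perturb $Y$ into general position, moving each $v$ with its line. A small generic perturbation preserves all strict same-side relations and leaves no witness $x$ on a hyperplane.

Keep each hyperplane independently with probability $\rho=1/(\varepsilon m)\le1/2$. Consider the event that the sample contains $\sigma$, contains no other hyperplane exceptional for $\sigma$, and has at most $D+2/\varepsilon\le3/\varepsilon$ members. By Markov's inequality, its probability is at least

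$$\tfrac12\rho^{D-1}(1-\rho)^{\varepsilon m}\ge\rho^{D-1}/8.$$

On this event, either the sample is exactly $\sigma$, or $v$ spans an extreme ray of the cell containing $x$. In any one sample, the number of sets $\sigma$ for which the event occurs is thus bounded by (5) with $r=3/\varepsilon$. Taking expectations, there are at most

$$8(\varepsilon m)^{D-1}(4D\Lambda)^D(3/\varepsilon)^{(D+p)/2-1}$$

close sets, which implies the stated bound. ∎

### B.4 Generic Environments Force Slow Drift

**Proof of Theorem 4.** Implicit constants depend only on $k$. Put $q=\lceil C_0\sqrt{n\log n}\rceil$ and $\varepsilon=e^{-q}$, where $C_0$ is chosen in Step 3.

**Step 1: flat rewards.** For a product set $\Phi\subseteq\Pi$ of dimension $j$, let $L_\Phi\subseteq W$ consist of the rewards for which $J$ is constant on $\Phi$. Fix a policy in $\Phi$ and consider its $j$ single-state changes within $\Phi$. All states are visited, so each change gives positive weight to a state-action pair that none of the others uses. The resulting differences in visit counts are therefore independent.

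Taking $\Phi=\Pi$ gives $\dim W\ge d$, and the $n$ independent constraints $\sum_{s,a}\mathcal F(\pi)[s,a]\beta_{sa}=I$ give equality. In general we obtain $\dim L_\Phi\le d-j$.

Call a non-trivial reward **flat** if it has a block of dimension at least $q$. Call a block **large** if its dimension exceeds $d-n/16$. By Theorem 3, a non-trivial reward has at most one large block, and at most $\sum_ij_i+2(u-\ell)\le2d$ of its blocks contain a policy involved in a tie. With (3), this gives two facts:

- **(F1)** A non-trivial reward that is not flat ties at most $2d^24^q$ pairs.
- **(F2)** A non-trivial reward ties at most $2dN^2e^{-n/(16k)}$ pairs that are not contained in a large block.

Both quantities are smaller than $\varepsilon m/4$.

**Step 2: a random line.** Let $\sigma$ be a sequence of $d-1$ independent, uniformly random pairs of policies. Call $\sigma$ **spread** if:

1. any two of its $2(d-1)$ policies differ in at least $n/3$ states; and
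2. every state-action pair is used by a policy in at least $n/8$ of the first $\lfloor d/2\rfloor$ pairs.

The corresponding expectations are at least $n/2$ and $n/4-1$. By Chernoff bounds, $\sigma$ is spread with probability $1-e^{-\Omega(n)}$.

If $\sigma$ is spread, a block of dimension less than $n/3$ contains at most one of its policies. Also, every block of a non-trivial reward omits some state-action pair. So at least $n/8$ of the first $\lfloor d/2\rfloor$ pairs are not contained in that block.

We claim that the hyperplanes of $\sigma$ are independent with probability $1-e^{-\Omega(n)}$. Condition on the first $i\le d-2$ pairs, and let $U\subseteq W$ be the intersection of their hyperplanes. Choose a non-zero $x\in U$ that ties only those pairs which are tied throughout $U$. If $x$ has no large block, then by (F2) the next hyperplane contains $U$ with probability $e^{-\Omega(n)}$.

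Suppose instead that $x$ has a large block $\Phi$ of dimension $j$, and that $\sigma$ is spread. Then $U\subseteq L_\Phi$, so $i\ge j\ge d/2$. Hence $x$ ties at least $n/8$ sampled pairs that are not contained in $\Phi$. All its other blocks have dimension below $n/16$, so each holds at most one sampled policy. It follows that at least $n/8$ distinct blocks share their value with another block. Thus $u-\ell\ge n/16$ and $j+u-\ell>d$, contradicting Theorem 3. A union bound over $i$ proves the claim.

**Step 3: the line is far from all flat rewards.** Call a spread, independent $\sigma$ **bad** if some non-zero $v$ on its line disagrees with some flat $x$ on at most $\varepsilon m/2$ pairs. Otherwise call it **good**.

Given a bad $\sigma$, choose such $v$ and $x$, taking $x=v$ if $v$ is flat. Let $\Phi$ be a block of $x$ of largest dimension, so that $x\in L_\Phi$. By (F1) and (F2), $v$ and $x$ have the same strict preference on all but $\varepsilon m$ pairs, not counting the pairs inside $\Phi$ if $\Phi$ is large. We count the possibilities for the set $\sigma$ with $\Phi$ fixed.

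If $\Phi$ is not large, then $\sigma$ is close to $L_\Phi$, which has codimension at least $q$. Lemma 2 allows at most $n^{O(n)}m^{d-1}\varepsilon^{q/2}$ such sets.

If $\Phi$ is large, let $t\le d-1-n/8$ be the number of pairs of $\sigma$ inside $\Phi$, and fix these pairs in one of at most $m^t$ ways. Their hyperplanes intersect in a space $G$ of dimension $D=d-t>n/8$. This space contains $v$ and $L_\Phi$, and $\dim L_\Phi<n/16$. Form $Y$ by taking the hyperplanes of all pairs not inside $\Phi$, discarding those that contain $G$, and intersecting the rest with $G$. By independence, the other $D-1$ pairs of $\sigma$ give members of $Y$, and these are close to $L_\Phi$. Lemma 2 allows at most

$$m^t\,n^{O(n)}m^{D-1}\varepsilon^{n/32}\le n^{O(n)}m^{d-1}\varepsilon^{q/2}$$

sets in total.

Sum over $t$, the at most $2^{nk}$ choices of $\Phi$, and the $(d-1)!$ orders of $\sigma$. The probability that $\sigma$ is bad is at most $n^{O(n)}e^{-q^2/2}$, where the implicit constant does not depend on $C_0$. Choose $C_0$ so that this is at most $e^{-n}$. Then $\sigma$ is good with probability $1-e^{-\Omega(n)}$.

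**Step 4: almost every cell touches a good line.** Let $v$ span the line of a good $\sigma$. Then $v$ is not flat, so the $2(d-1)$ sampled policies lie in distinct blocks of $v$. The sampled ties already give $u-\ell\ge d-1$. By Theorem 3, all blocks are singletons and $v$ has no other ties. The line therefore determines $\sigma$ as a set. Writing $Z=m^{d-1}/(d-1)!$, there are at least $(1-e^{-\Omega(n)})Z$ good lines.

Choose generic linear functions $\chi,\phi$ on $W$. Each good line contains one point with $\chi=1$ and one with $\chi=-1$. Exactly $d-1$ hyperplanes pass through such a point $v$, and they are independent. So for one of the cells around $v$, the point $v$ is the unique minimiser of $\phi$ on the section of the closed cell by $\{\chi=\chi(v)\}$. Assign $v$ to this cell. Each cell receives at most two points, and receives two only if it meets $\{\chi=0\}$.

Any $m$ linear hyperplanes in $\mathbb R^D$ have at most $2\sum_{i<D}\binom{m-1}i$ cells (Cover, 1965). Since $d/m=e^{-\Omega(n)}$, our arrangement has at most $(2+e^{-\Omega(n)})Z$ cells, and at most $e^{-\Omega(n)}Z$ of them meet $\{\chi=0\}$. It follows that all but a fraction $e^{-\Omega(n)}$ of the cells contain a non-zero point of a good line in their closure.

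**Step 5: chains.** Let $R$ lie in such a cell, and let $v$ be the point in its closure. Then $R$ shares every strict preference of $v$. So $R$ disagrees with every flat reward on more than $\varepsilon m/2$ pairs.

Put $Q_0=4d^24^q/\varepsilon$, and consider a chain from $R$ of length $\tau\le m/Q_0$. Suppose that none of $R_1,\dots,R_{t-1}$ is flat, where $t\le\tau$. By Proposition 1(a) and (F1), $R_t$ disagrees with $R$ on at most $2d^24^qt\le\varepsilon m/2$ pairs, so $R_t$ is not flat either. By induction, the ends of the chain disagree on at most $2d^24^q\tau\le Q_0\tau$ pairs.

For $\tau>m/Q_0$, the bound $Q_0\tau$ holds because there are only $m$ pairs. Finally, $Q_0\le\exp(C\sqrt{n\log n})$ for a suitable $C$. Since $R$ and $-R$ disagree on all $m$ pairs, $\operatorname{rev}(R)\ge m/Q$. Proposition 1(b) gives the upper bound. ∎
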